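\documentclass[10pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\uno}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ep}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{A short proof of the nodal domain theorem\\
for generalized modularity matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M=A+W-\sigma vv^\T$, where $A$ is the adjacency matrix of a connected
undirected graph with nonnegative weights, $W$ is real diagonal, $\sigma>0$,
and $v\neq0$ is nonnegative. Let $x$ be a leading eigenvector of $M$ with
$v^\T x\ge0$, and let $y$ be a positive leading eigenvector of $A+W$. Fasino
and Tudisco proved that, for every $\ep\ge0$, the nodes where $x+\ep y$ is
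nonnegative induce a connected subgraph. We give a shorter proof. A slight
increase of $\ep$ removes the zero entries without changing that node set,
and then one test vector settles the claim. The proof needs no interlacing
inequalities, no eigenvectors of submatrices, and no analysis of equality
cases.
\end{abstract}

\begin{keyword}
Modularity matrix \sep nodal domains \sep Fiedler's theorem
\MSC 05C50 \sep 15A18
\end{keyword}

\end{frontmatter}

\section{Introduction}

Suppose that we look for a community in a network by computing an
eigenvector and keeping the nodes where it is nonnegative. The least we can
ask of the selected group is that it be in one piece. For Newman's spectral
method \cite{Newman}, and for its variants based on other notions of
modularity, this is guaranteed by the main result of Fasino and Tudisco
\cite[Thm.~3.5]{FT16}, provided that the network is connected and the leading
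eigenvector is suitably oriented. Their result is a counterpart of Fiedler's
theorem on Laplacian matrices \cite[Thm.~3.3]{Fiedler}.

In this paper we prove that result, under its original hypotheses, from a
single fact of linear algebra: a Rayleigh quotient does not exceed the
largest eigenvalue. In theorems of this kind the delicate point is the
presence of zero entries in the vector. We observe that the statement of
Fasino and Tudisco contains a parameter that can be used to remove them.

After fixing notation, we review the earlier proofs in
Section~\ref{sec:motivations}. The new proof is in Section~\ref{sec:main}.
Section~\ref{sec:other} applies it to the other eigenvectors, and
Section~\ref{sec:conclusions} concludes.

\subsection{Notations and preliminaries}

Throughout, $G$ is a connected undirected graph on $V=\{1,\dots,n\}$, possibly
with weights and loops. Its adjacency matrix $A=(a_{ij})$ is symmetric and
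nonnegative, and $a_{ij}>0$ exactly when $i$ and $j$ are joined by an edge.
\begin{itemize}
\item Inequalities between vectors are componentwise, and $\uno$ is the
all-ones vector.
\item For $S\subseteq V$, the subgraph induced by $S$ is $G(S)$. The vector
$z_S$ agrees with $z$ on $S$ and vanishes elsewhere.
\item The largest eigenvalue of a real symmetric matrix $X$ is
$\lambda_1(X)$, and a \emph{leading} eigenvector is one associated with it.
For every vector $u$,
\begin{equation}\label{eq:rayleigh}
   u^\T Xu\le\lambda_1(X)\,u^\T u .
\end{equation}
\end{itemize}
If $W$ is real and diagonal then $A+W$ has a positive leading eigenvector, by
the Perron--Frobenius theorem applied to $A+W+cI$ with $c$ large. This only
ensures that the vector $y$ named in the statements below exists.

\section{Motivations and overview}\label{sec:motivations}

\subsection{Generalized modularity matrices}

The Newman--Girvan modularity matrix is $A-dd^\T/(\uno^\T d)$, where
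$d=A\uno$. The following class, introduced in \cite{FT16}, contains it together
with its normalized version and several versions with a resolution parameter.

\begin{definition}
A \emph{generalized modularity matrix} of $G$ is a matrix
$M=A+W-\sigma vv^\T$, where $W$ is real and diagonal, $\sigma>0$, $v\ge0$ and
$v\neq0$. We write $m_G=\lambda_1(M)$.
\end{definition}

\subsection{Proofs by interlacing}

The proof in \cite{FT16} first treats the set where the leading eigenvector is
nonnegative. Assuming that it splits, one takes a Perron vector for each of
two components and shows that the corresponding blocks of $A+W$ have
eigenvalues above $m_G$. Cauchy's interlacing theorem transfers these to
$A+W$, and Weyl's inequalities give a contradiction. The argument is then
extended to the shifted vector $x+\ep y$. The same route is followed in
\cite[Thm.~4.1]{FT14}, which builds on Fiedler \cite[Thm.~2.1]{Fiedler} and
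Powers \cite{Powers}. From these works we take the idea of using a
componentwise inequality in place of the eigenvalue equation.

\subsection{Proofs by test vectors}

Courant's method restricts an eigenvector to its nodal domains and inserts a
linear combination of the pieces in a Rayleigh quotient. On graphs it has
been used by, among others, Friedman \cite{Friedman}, van der Holst
\cite{Holst}, Duval and Reiner \cite{DR}, and Davies, Gladwell, Leydold and
Stadler \cite{DGLS}. Gladwell and Zhu \cite{GZ} bounded the number of positive
domains of a Dirichlet eigenfunction plus a positive multiple of the ground
state, a continuous analogue of the present problem; see also
\cite[\S4.6]{BCH}. Our test vector is the classical one.

When the eigenvector has zeros, this method gives only a weak inequality, and
a second argument is needed. In \cite{DGLS} the test vector is shown to be an
eigenvector, and a unique continuation lemma excludes that case. Among recent
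treatments, Lin \cite{Lin} uses inertia inequalities with a separate
construction for the zero entries, while Friedman, Ling and Saha \cite{FLS}
remove the zeros by perturbing the matrix and following its eigenvectors.

We keep the matrix fixed and move the vector along $y$. This preserves the
componentwise inequality, which is all that the proof uses, and it makes the
second argument unnecessary. This reduction is the one ingredient for which we
know no earlier source.

\section{Nodal domains of leading eigenvectors}\label{sec:main}

The following is \cite[Thm.~3.5]{FT16}. The eigenvalue $m_G$ may be multiple,
and both $x$ and $v$ may have zero entries.

\begin{theorem}\label{thm:main}
Let $M=A+W-\sigma vv^\T$ be a generalized modularity matrix of the connected
graph $G$. Let $x$ be a leading eigenvector of $M$ with $v^\T x\ge0$, and let
$y$ be a positive leading eigenvector of $A+W$. Then, for every $\ep\ge0$, the
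set $S=\{i: x_i+\ep y_i\ge0\}$ induces a connected subgraph.
\end{theorem}

\begin{proof}
Put $z=x+\ep y$. Since $y>0$, a small increase of $\ep$ makes the zero entries
of $z$ positive and keeps the negative ones negative. This does not change
$S$, so we may assume that $z$ is positive on $S$.

Let $K=A+W-m_GI=M-m_GI+\sigma vv^\T$. Then $Kx=\sigma(v^\T x)v\ge0$. Moreover
$x^\T Kx=\sigma(v^\T x)^2\ge0$, so $\lambda_1(K)\ge0$ and
$Ky=\lambda_1(K)y\ge0$. Hence $Kz\ge0$.

Suppose that $S$ splits into nonempty sets $S_1,S_2$ with no edge between
them, and let $p=z_{S_1}$ and $q=z_{S_2}$. Then $p^\T Kq=0$ and
\begin{equation}\label{eq:key}
   p^\T Kp=p^\T Kz+\sum_{i\in S_1,\ j\notin S}a_{ij}\,z_i\,|z_j|>0 ,
\end{equation}
because $p^\T Kz\ge0$ and, $G$ being connected, some edge leaves $S_1$ and
must end outside $S$. Likewise $q^\T Kq>0$. Choose $(\alpha,\beta)\neq(0,0)$
so that $u=\alpha p+\beta q$ is orthogonal to $v$. Then
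\[
   u^\T(M-m_GI)u=u^\T Ku=\alpha^2\,p^\T Kp+\beta^2\,q^\T Kq>0 ,
\]
which contradicts \eqref{eq:rayleigh}.
\end{proof}

The set $S$ is never empty, since $v^\T z\ge0$ prevents $z$ from being
negative everywhere.

\begin{remark}
Star graphs are the standard example of the trouble caused by zeros
\cite{Friedman}, \cite[Rem.~3.6]{FT16}, and they show what the increase of
$\ep$ achieves. Take the star with center $1$ and leaves $2,3,4$, and let
$M=A-\uno\uno^\T$. Then $m_G=0$, $K=A$, and we can take $x=(0,1,1,-2)^\T$ and
$y=(\sqrt3,1,1,1)^\T$. The set $\{i:x_i>0\}$ is disconnected, so the zero entry
cannot be discarded. For $0\le\ep<2$ we have $S=\{1,2,3\}$ and
\[
   z_S^\T Kz_S=4\sqrt3\,\ep(1+\ep).
\]
This vanishes at $\ep=0$ and is positive once $\ep$ is increased.
\end{remark}

\subsection*{Applications to spectral bipartitions}

With $\ep=0$, Theorem~\ref{thm:main} is \cite[Lemma~3.4]{FT16}: the group
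$\{i:x_i\ge0\}$ selected by the spectral method is connected when
$v^\T x\ge0$. The theorem also contains Fiedler's result
\cite[Thm.~3.3]{Fiedler}.

\begin{corollary}
Let $G$ be connected with $n\ge2$, and let $x$ be an eigenvector for the second
smallest eigenvalue $a(G)$ of the Laplacian $L=\mathrm{Diag}(d)-A$. For every
$\ep\ge0$, the set $\{i:x_i\ge-\ep\}$ induces a connected subgraph.
\end{corollary}

\begin{proof}
Take $W=-\mathrm{Diag}(d)$, $v=y=\uno$ and $\sigma=a(G)>0$. The matrix
$M=-L-\sigma\uno\uno^\T$ has eigenvalue $-n\,a(G)$ on $\uno$ and agrees with
$-L$ on $\uno^\perp$. Thus $x$ is a leading eigenvector of $M$ with
$v^\T x=0$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Nodal domains of the other eigenvectors}\label{sec:other}

The same proof bounds the number of components for any eigenvector. For the
Newman--Girvan matrix and $\ep=0$, the bound is the one for positive weak
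domains in \cite[Thm.~4.2]{FT14}.

\begin{theorem}
Let $M$ and $y$ be as in Theorem~\ref{thm:main}. Let $x$ be an eigenvector of
$M$ with eigenvalue $\lambda$ and $v^\T x\ge0$, and let $\ell$ be the number of
eigenvalues of $M$ greater than $\lambda$, counted with multiplicity. For
$\ep\ge0$ and $S=\{i:x_i+\ep y_i\ge0\}$, the graph $G(S)$ has at most $\ell+1$
connected components.
\end{theorem}

\begin{proof}
The first two paragraphs of the proof of Theorem~\ref{thm:main} hold verbatim
with $\lambda$ in place of $m_G$. Suppose that $G(S)$ has $k\ge\ell+2$
components, and let $p_1,\dots,p_k$ be the restrictions of $z$ to them. Then
$p_r^\T Kp_s=0$ for $r\neq s$, and $p_r^\T Kp_r>0$ as in \eqref{eq:key}. Some
nontrivial combination $u$ of the $p_r$ is orthogonal to $v$ and to the
$\ell$-dimensional sum of the eigenspaces of $M$ with eigenvalues above
$\lambda$. The first condition gives $u^\T(M-\lambda I)u=u^\T Ku>0$, while the
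second gives $u^\T(M-\lambda I)u\le0$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The theorem of Fasino and Tudisco is easier to prove for all $\ep\ge0$ at once
than by starting from $\ep=0$. Each of the sets in its statement also comes
from a vector without zero entries. For such a vector the connectedness of $G$
gives the strict inequality \eqref{eq:key} directly, and one Rayleigh quotient
finishes the proof.

\end{document}
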